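# RL-LOO Cascades: What Deleting One Sample Does to a Single Run of Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution for online reinforcement learning (RL) predicts how training would change if one sample were deleted. Liu et al. (2026) give two predictions: RL-IF-opt propagates the deletion through later optimization, and RL-IF-full also accounts for later sampling. Their accuracy guarantee concerns population dynamics. We ask what happens when the sample is actually deleted and training is rerun with the same random seeds.

For discrete episodes, the leave-one-out effect remains random however large the batch. We show that it is approximated by a self-exciting Poisson cascade that has an atom at RL-IF-opt and has mean RL-IF-full. This yields an error floor for every estimator computed from the training log. Over an infinite horizon, we prove a four-phase diagram that determines whether the cascade dies out, persists, or explodes. When both linearizations are sufficiently stable, the two runs eventually collect identical data, and the optimization effect alone sets the rate of forgetting. Changing a policy-gradient baseline can change the phase without changing the expected update.

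## 1 Introduction

In online RL, a training sample moves the parameters, and the parameters decide which data are collected next. Liu et al. (2026) call the resulting channels of influence the *optimization effect* and the *sampling effect*. They define RL-LOO, the change in a final target caused by deleting one sample, and estimate it by first-order recursions with and without the sampling term. Gould et al. (2026) derive a closely related recursion.

These recursions differentiate expected updates, and the $O(b^{-2})$ error bound of Liu et al. for batch size $b$ explicitly sets minibatch noise aside. RL-LOO itself is a difference between two random runs. The natural way to measure it is to give both runs the same random numbers, as Gould et al. do in their ablations before averaging over 1,024 seeds. But a discrete episode cannot respond infinitesimally to a parameter change: it either stays the same or *flips* to another episode. **What, then, is RL-LOO for one seed, and which estimator describes it?**

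A rough count shows the difficulty. With learning rate $\eta$, a deletion moves the parameter by about $\eta/b$. Each later episode flips with probability of order $\eta/b$, and unit progress takes $b/\eta$ episodes. So the number of flips is of order one at every batch size. Each flip is as large as the original deletion and can trigger further flips. We analyze this cascade and make three contributions.

- **The law of RL-LOO (Section 3.2).** We identify its limiting distribution with a quantitative error bound. RL-IF-full is asymptotically the best predictor in mean square, but its relative error does not vanish. With probability bounded away from zero, RL-IF-opt is first-order exact for all samples at once.
- **A phase diagram for long-run influence (Section 3.3).** The spectra of two matrices determine the possible fates of the cascade. This gives a pathwise answer to the question, left open by Liu et al., of when sampling effects dominate.
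- **Forgetting rates for policy gradient (Section 4).** For log-linear policies with a value baseline, the rate equals the weight decay. A two-armed bandit exhibits all four phases.

## 2 Preliminaries

### 2.1 Background

**Online RL with explicit seeds.** Let $\mathcal X$ be a finite set of episodes. A sampler turns a parameter $\theta\in\mathbb R^d$ and a seed $\omega$ into an episode $X(\theta,\omega)\sim P_\theta$. From a fixed $\theta_0$ and independent seeds $\omega_{t,i}$, training follows

$$
x_{t,i}=X(\theta_t,\omega_{t,i}),\qquad 
\theta_{t+1}=\theta_t+\epsilon_t\sum_{i=1}^b g(\theta_t,x_{t,i}),\qquad \epsilon_t=\eta_t/b .
$$

With $g=-\nabla\ell$, this is the update of Liu et al. with one gradient step per round and whole episodes as samples. We do not require $g$ to be a gradient.

**The two effects.** The expected update $m(\theta)=\sum_xP_\theta(x)g(\theta,x)$ has Jacobian $H=A+B$, where

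$$
A(\theta)=\sum_xP_\theta(x)\,Dg(\theta,x),\qquad B(\theta)=\sum_x g(\theta,x)\nabla P_\theta(x)^\top .
$$

The matrix $A$ carries the optimization effect and $B$ carries the sampling effect.

**Regularity.** We assume that all trajectories considered stay in a fixed compact convex set $\Theta$, and that the following hold on a neighborhood of it.

- **(A1)** The functions $g(\cdot,x)$, $\log P_\cdot(x)$ and the target $f$ are $C^2$. Let $G$ bound $|g|$ and let $\Lambda$ bound the operator norm of $Dg$.
- **(A2)** The map $X(\cdot,\omega)$ is nonconstant on any given ball of radius $r$ with probability at most $Lr$. For each ordered pair $e=(x,x')$ of distinct episodes there is a Lipschitz vector field $n_e$ such that, uniformly,
$$
\mathbb P\big(X(\theta,\omega)=x,\ X(\theta+v,\omega)=x'\big)=(n_e(\theta)^\top v)_++O(|v|^2).
$$

> **Proposition 2.1 (Standard samplers).** Suppose an episode consists of a fixed number of successive draws from finite sets, such as actions, transitions or tokens. Suppose each conditional law has support independent of $\theta$ and $C^2$ log-probabilities. If each draw uses inverse-CDF or Gumbel-max sampling with its own independent randomness, then (A2) holds.

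The proof is in Appendix A.1.

## 3 Data Influence in a Single Run

### 3.1 Problem Formulation

Deleting the occurrence $z=(k,i)$ gives $\tilde\theta_{k+1}=\theta_{k+1}-\epsilon_kg(\theta_k,x_{k,i})$. The counterfactual run then trains on $\tilde x_{t,j}=X(\tilde\theta_t,\omega_{t,j})$. We write $\delta_t=\tilde\theta_t-\theta_t$, and call $(t,j)$ a *flip* if $\tilde x_{t,j}\ne x_{t,j}$. The *log* $\mathcal L$ consists of all episodes of the original run. It determines every checkpoint but does not contain the seeds.

The two estimators start from $\Delta_{k+1}=-g(\theta_k,x_{k,i})$ and follow

$$
\Delta^{\rm opt}_{t+1}=(I+\eta_t\hat A_t)\Delta^{\rm opt}_t,\qquad 
\Delta^{\rm full}_{t+1}=(I+\eta_t\hat A_t+\eta_t\hat B_t)\Delta^{\rm full}_t .
$$

Here $\hat A_t$ and $\hat B_t$ are the batch averages of $Dg(\theta_t,x)$ and $g(\theta_t,x)\nabla\log P_{\theta_t}(x)^\top$. We measure influence in units of one sample's step:

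$$
\mathrm{LOO}=\frac{f(\tilde\theta_T)-f(\theta_T)}{\epsilon_k},\qquad 
\mathrm{IF}^{\rm opt}=\nabla f(\theta_T)^\top\Delta_T^{\rm opt},\qquad 
\mathrm{IF}^{\rm full}=\nabla f(\theta_T)^\top\Delta_T^{\rm full}.
$$

An estimator is first-order accurate if its error in these units tends to zero.

### 3.2 Approximating RL-LOO by a Cascade

In this subsection $\eta_t=\eta\le1$, $\eta T\le\tau$ and $\epsilon=\eta/b$. Constants $C$ depend on the problem and on $\tau$, but not on $b,\eta,T$ or $z$. The results therefore cover both large batches and small learning rates.

Call an episode of the run *pivotal* if at least one of the $bT$ possible deletions flips it.

> **Theorem 3.1 (Few pivotal episodes).** The expected number of pivotal episodes is at most $L\tau Ge^{(\Lambda+2GL)\tau}$. If $\epsilon LGe^{\Lambda\tau}\le1/2$, then with probability at least $\exp(-2L\tau Ge^{\Lambda\tau})$ there are none. When there are none,
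> $$\max_z|\mathrm{LOO}(z)-\mathrm{IF}^{\rm opt}(z)|\le C\epsilon .$$

To describe the remaining outcomes, fix $z=(k,i)$ and condition on the episodes of rounds $0,\dots,k$. Define the population path by $\bar\theta_{k+1}=\theta_{k+1}$ and $\bar\theta_{t+1}=\bar\theta_t+\eta m(\bar\theta_t)$. For $e=(x,x')$, put $v_e(\theta)=g(\theta,x')-g(\theta,x)$. The *cascade* starts from $Y_{k+1}=\Delta_{k+1}$ and follows

$$
Y_{t+1}=(I+\eta A(\bar\theta_t))Y_t+\sum_e\nu_{t,e}\,v_e(\bar\theta_t),\qquad 
\nu_{t,e}\sim\mathrm{Poisson}\big(\eta\,(n_e(\bar\theta_t)^\top Y_t)_+\big), \tag{1}
$$

with the counts conditionally independent given the past. The batch size does not appear in (1). Let $y_t$ be the path with no jumps, let $w=\nabla f(\bar\theta_T)$, and set

$$
W=w^\top Y_T,\qquad W^{\rm opt}=w^\top y_T,\qquad W^{\rm full}=\mathbb EW,\qquad 
\kappa=\eta\sum_{k<t<T}\sum_e(n_e(\bar\theta_t)^\top y_t)_+ .
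$$

The cascade has no jumps with probability $e^{-\kappa}$.

> **Theorem 3.2 (Law of RL-LOO).**
>
> (a) There is a coupling with $\mathbb E|\mathrm{LOO}-W|\le C\sqrt\epsilon$. The deletion causes no flips with probability $e^{-\kappa}+O(\sqrt\epsilon)$.
>
> (b) $\|\mathrm{IF}^{\rm opt}-W^{\rm opt}\|_{L^2}+\|\mathrm{IF}^{\rm full}-W^{\rm full}\|_{L^2}\le C\sqrt\epsilon$.
>
> (c) $\|\mathbb E[\mathrm{LOO}\mid\mathcal L]-\mathrm{IF}^{\rm full}\|_{L^2}\le C\sqrt\epsilon$.

Thus the two estimators describe an atom and the mean of the same distribution. Let $\Gamma=W^{\rm full}-W^{\rm opt}$ be the net sampling effect.

> **Corollary 3.3 (Error floor).** Suppose $\kappa>0$. Over all $\mathcal L$-measurable estimators $\hat I$,
> $$\inf_{\hat I}\mathbb E(\mathrm{LOO}-\hat I)^2=\operatorname{Var}W+O(\epsilon^{1/4}),\qquad \operatorname{Var}W\ge\frac{\Gamma^2}{e^\kappa-1},$$
> and $\mathrm{IF}^{\rm full}$ attains the infimum up to $O(\epsilon)$. In absolute error,
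> $$\mathbb E|\mathrm{LOO}-\mathrm{IF}^{\rm full}|-\mathbb E|\mathrm{LOO}-\mathrm{IF}^{\rm opt}|\ge(2e^{-\kappa}-1)|\Gamma|-C\sqrt\epsilon .$$

If $\Gamma$ stays away from zero, every such estimator has root-mean-square error at least of order $\eta/b$ in the original units. This is the order of the influence itself, and the bound holds even when the environment is known. If also $\kappa<\log2$, adding the sampling term makes the limiting absolute error worse.

The variance bound is sharp as $\kappa\to0$. With two episodes, a standard sampler and $T=k+2$, the variable $W-W^{\rm opt}$ is a multiple of a Poisson variable, so $\operatorname{Var}W=\Gamma^2/\kappa$. The proofs for this subsection are in Appendices B.1 and B.2.

### 3.3 Sampling vs. Optimization Effects in the Long Run

Now fix $b$ and train forever, with

$$
\sum_t\eta_t^2<\infty,\qquad c_t:=\eta_{t+1}^{-1}-\eta_t^{-1}\to c\in[0,\infty).
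$$

The schedule $\eta_t=\bar\eta(t+t_0)^{-q}$ has $c=0$ for $1/2<q<1$, and $c=1/\bar\eta$ in the harmonic case $q=1$. The clock $\tau_t=\sum_{s<t}\eta_s$ diverges. Since $\eta_t/\eta_{t+1}=1+c_t\eta_t$, we have $\eta_t=e^{-(c+o(1))\tau_t}$. So $c$ is the rate at which the size of a single flip shrinks.

Fix $\theta^*\in\Theta$. Let $\mathcal E$ be the event that both runs converge to $\theta^*$ and that $\delta_t\neq0$ for all $t>k$. (If the runs meet exactly, they agree forever.) Let $a_-,a_+$ be the smallest and largest real parts of the eigenvalues of $A(\theta^*)$, and define $h_-,h_+$ likewise for $H(\theta^*)$.

Let $F_t$ count the flips before round $t$. We distinguish three fates.

- **Extinction:** $F_\infty<\infty$, so the runs eventually collect identical data.
- **Persistence:** $F_t\to\infty$ and $F_t=O(\tau_t)$.
- **Explosion:** $|\delta_t|/\epsilon_t\to\infty$, so the gap outgrows any fixed number of flips.

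We impose a nondegeneracy assumption **(A3)** with three parts.

1. The Fisher information of $P_\theta$ at $\theta^*$ is nonsingular.
2. If $a_-\le-c<a_+$, then $\eta_t\Lambda<1$ for $t>k$, and an arbitrarily small independent random vector with a density is added to $\tilde\theta_{k+1}$.
3. If $h_-\le-c<h_+$, then no eigenvalue of $H(\theta^*)$ has real part $-c$, and the vectors $\Pi g(\theta^*,x)$, $x\in\mathcal X$, are distinct. Here $\Pi$ is the spectral projection of $H(\theta^*)$ for real parts above $-c$.

Parts 2 and 3 are vacuous in dimension one. In higher dimensions they prevent the perturbation from being confined to a decoupled stable block.

> **Theorem 3.4 (Phase diagram of forgetting).** Under (A1)–(A3), almost surely on $\mathcal E$, the fate of the deletion is:
>
> | | $h_+<-c$ | $h_+>-c$ |
> |---|---|---|
> | $a_+<-c$ | extinction | extinction or explosion |
> | $a_+>-c$ | persistence | explosion |
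>
> The exponent $\chi_t=\tau_t^{-1}\log|\delta_t|$ has all its limit points in $[a_-,a_+]$ under extinction, and in $[h_-,h_+]$ under explosion. Under persistence, $\limsup_t\chi_t=-c$.
>
> The corresponding exponents of $\Delta^{\rm opt}_t$ and $\Delta^{\rm full}_t$, if these vectors never vanish, always have their limit points in $[a_-,a_+]$ and $[h_-,h_+]$ respectively. The first row and the extinction exponent do not require (A3).

RL-IF-opt therefore governs whether the cascade can die, and RL-IF-full governs whether it can explode. In the upper-left cell, the sampling channel shuts off after a finite time, however large $B$ is. In the lower-left cell, flips keep renewing the gap and the learning-rate schedule sets the exponent. The matrix $A+B$ sets the exponent only under explosion, which is impossible when $h_+<0$ and $q<1$. The proof is in Appendix B.3.

## 4 Forgetting in Policy Gradient

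**Log-linear policies.** Let $\pi_\theta(a\mid s)\propto\exp(\theta^\top\phi(s,a))$, where $s$ is the history within the episode. Let $R$ be the return, $J(\theta)=\mathbb E_\theta R$, and $V_\theta(s)=\mathbb E_\theta[R\mid s]$. REINFORCE with the value baseline and weight decay $\mu>0$ uses

$$
g(\theta,x)=\sum_j\big(R(x)-V_\theta(s_j)\big)\nabla\log\pi_\theta(a_j\mid s_j)-\mu\theta .
$$

Throughout this section the sampler is as in Proposition 2.1 and $\eta_t\mu<1$.

> **Corollary 4.1 (Weight decay sets the rate).** Let $1/2<q<1$, and suppose $\nabla^2J(\theta^*)-\mu I$ is negative definite. Almost surely on $\mathcal E$, only finitely many episodes flip, and
> $$|\delta_t|=\exp\big(-(\mu+o(1))\tau_t\big).$$

The curvature of the return drives the decay predicted by RL-IF-full, but it has no effect on the true rate.

**The role of the baseline.** Consider a two-armed bandit with $x\in\{0,1\}$, reward $x$, and $P_\theta(1)=p(\theta)=(1+e^{-\theta})^{-1}$. With a constant baseline $\bar r\in\mathbb R$, take

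$$
g(\theta,x)=(x-\bar r)(x-p(\theta))-\mu\theta,\qquad \eta_t=\bar\eta/(t+t_0).
$$

The expected update $m=p(1-p)-\mu\theta$ does not depend on $\bar r$ and has a unique zero $\theta^*>0$. With $p=p(\theta^*)$, define

$$
\alpha_{\rm opt}=\bar\eta\,[\mu+(p-\bar r)p(1-p)],\qquad \alpha_{\rm full}=\bar\eta\,[\mu+(2p-1)p(1-p)].
$$

> **Corollary 4.2 (All four phases occur).** For all but countably many $\theta_0$, we have $\mathbb P(\mathcal E)=1$. The decay exponent $\alpha=-\limsup_t\log|\delta_t|/\log t$ is then almost surely:
>
> | | $\alpha_{\rm full}>1$ | $\alpha_{\rm full}<1$ |
> |---|---|---|
> | $\alpha_{\rm opt}>1$ | $\alpha_{\rm opt}$ | $\alpha_{\rm opt}$ or $\alpha_{\rm full}$ |
> | $\alpha_{\rm opt}<1$ | $1$ | $\alpha_{\rm full}$ |
>
> In the upper-right cell, both values have positive probability whenever the deletion round $k$ is large enough.

The learning rate selects the column and the baseline selects the row. In the lower-left cell both estimators have the wrong exponent. In the upper-right cell the seed decides which of them has the right one. Both corollaries are proved in Appendix B.4.

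## 5 Related Work

**Training-data attribution.** Hara et al. (2019) and Wang et al. (2024) differentiate through a fixed data stream, where flips cannot occur. Mlodozeniec et al. (2025) study how deletion changes the distribution of trained models, and point out the fragility of fixed-seed attribution in supervised learning.

For online RL, the estimators and the split into two effects used here are due to Liu et al. (2026), building on the local method of Hu et al. (2025). Gould et al. (2026) treat adaptive optimizers and validate their estimator on seed averages. Rege (2026) studies a conditional expected effect and shows that replay information need not identify it in an unknown environment. These on-policy analyses concern population or expected effects. To our knowledge, the law of the same-seed effect and its almost-sure long-run behavior have not been determined before.

**Coupled simulation and cascades.** Common random numbers are classical in sensitivity analysis (Glasserman and Yao, 1992; Anderson, 2012). The view of a discrete derivative as a rare finite jump underlies smoothed perturbation analysis (Gong and Ho, 1987) and stochastic automatic differentiation (Arya et al., 2022). In the latter, the perturbation vanishes for a fixed program, so multiple jumps are negligible. Here the number of draws is inversely proportional to the perturbation, and jumps excite one another, much as in a Hawkes (1971) process.

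The coexistence of linear stability with growing finite perturbations is known in physics as stable chaos (Politi and Torcini, 2009; Monteforte and Wolf, 2012). Chung et al. (2021) showed that baselines affect policy-gradient dynamics beyond variance. Our proofs use standard tools: Poisson coupling (Le Cam, 1960), Lyapunov drift arguments, and the fact that stable manifolds of saddles are null, used for gradient descent by Lee et al. (2016).

## 6 Conclusion and Limitations

For discrete episodes, the effect of one sample on one run is a random cascade. Over a bounded horizon, RL-IF-opt gives an atom of its law and RL-IF-full gives its mean. Over an infinite horizon, the stability of these two recursions determines how the run can forget the sample.

Our results are theoretical and assume one SGD step per round, so they do not cover Adam or multi-epoch PPO. Discreteness is essential, since a smoothly reparameterized continuous simulator has no flips. The constants in Theorem 3.2 can depend on the dimension and on the smallest episode probability. Theorem 3.4 leaves open the critical cases $a_+=-c$ and $h_+=-c$, and the exact growth of $F_t$ under persistence. When the spectrum of $A(\theta^*)$ straddles $-c$, it covers almost every perturbation rather than every particular deletion.

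## Appendix A. Additional Details on the Coupled Runs

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the $\sigma$-field $\mathcal F_t$ generated by all randomness before round $t$.

### A.1 Standard Samplers: Proof of Proposition 2.1

First consider one draw with probabilities $p_a(\theta)$. It suffices to treat small $r$ and $v$.

*Inverse CDF.* Let $\Phi_a=\sum_{j\le a}p_j$. The draw varies on a ball of radius $r$ only if the uniform seed is within $O(r)$ of some $\Phi_a$. A change from $a$ to $a+1$ has probability $(-\nabla\Phi_a^\top v)_++O(|v|^2)$, and the reverse change has probability $(\nabla\Phi_a^\top v)_++O(|v|^2)$. Other changes are impossible for small $v$.

*Gumbel-max.* The draw is $\arg\min_aT_a$, where $T_a=E_a/p_a$ and the $E_a$ are independent standard exponentials. It varies on the ball only if $|\log T_a-\log T_{a'}|=O(r)$ for some $a\ne a'$. This has probability $O(r)$, because the difference has a bounded density.

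Moving to $\theta+v$ multiplies $T_a$ by $e^{-d_a}$, where $d_a=\nabla\log p_a^\top v+O(|v|^2)$. A change from $a$ to $a'$ means that $T_a<T_{a'}<T_ae^{d_{a'}-d_a}$ and that every other $T_j$ exceeds a threshold $T_a(1+O(|v|))$. Integrating over $T_a=s$ gives probability

$$
p_ap_{a'}(e^{d_{a'}-d_a}-1)_+\int_0^\infty se^{-s(1+O(|v|))}ds
=p_ap_{a'}\big((\nabla\log p_{a'}-\nabla\log p_a)^\top v\big)_++O(|v|^2).
$$

*Episodes.* A union bound over the first draw that changes gives the first part of (A2). By independence, the probability of obtaining $x$ at $\theta$ and $x'$ at $\theta'$ is a product $\prod_jq_j(\theta,\theta')$. Here $q_j$ is the probability that the $j$th seed produces the required symbols at the two given prefixes. Each $q_j$ is Lipschitz by the single-draw bound.

At the first index where $x$ and $x'$ differ, the prefixes agree, so the expansion above applies. Replacing every other factor by $q_j(\theta,\theta)$ costs $O(|v|^2)$. This gives the second part of (A2). ∎

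### A.2 The Exact Difference Recursion

Subtracting the two updates gives, for $t>k$,

$$
\delta_{t+1}=(I+\eta_t\check A_t)\delta_t+\epsilon_t\sum_i\big[g(\tilde\theta_t,\tilde x_{t,i})-g(\tilde\theta_t,x_{t,i})\big], \tag{2}
$$

where $\check A_t=b^{-1}\sum_i\int_0^1Dg(\theta_t+u\delta_t,x_{t,i})\,du$. This matrix has norm at most $\Lambda$ and equals $\hat A_t+O(|\delta_t|)$. Only flips contribute to the sum in (2). We also have

$$
\mathbb E_t\delta_{t+1}=\delta_t+\eta_t\big(m(\tilde\theta_t)-m(\theta_t)\big). \tag{3}
$$

Finally, compute $\mathbb E[g(\theta,X(\theta+sy,\omega))-g(\theta,X(\theta,\omega))]$ once from (A2) and once from the marginal laws. Dividing by $s$ and letting $s\downarrow0$ gives

$$
\sum_e(n_e(\theta)^\top y)_+\,v_e(\theta)=B(\theta)y. \tag{4}
$$

## Appendix B. Detailed Theorem Derivations

Throughout, $Z_t=\delta_t/\epsilon_t$.

### B.1 Few Pivotal Episodes: Proof of Theorem 3.1

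We bound all deletions by one process. Put $R_0=G$ and

$$
R_{t+1}=(1+\eta\Lambda)R_t+2GK_t,
$$

where $K_t$ counts the indices $i$ for which $X(\cdot,\omega_{t,i})$ is nonconstant on the part of $\Theta$ within distance $\epsilon R_t$ of $\theta_t$. By (2) and induction, every deletion satisfies $|Z_t|\le R_t$. Hence $K_t$ counts every pivotal episode of round $t$.

By (A2), $\mathbb E_tK_t\le L\eta R_t$. Thus $\mathbb ER_t\le Ge^{(\Lambda+2GL)\tau}$, and summing $\mathbb EK_t$ proves the first claim.

While all earlier $K_s$ vanish, $R_t\le Ge^{\Lambda\tau}$. So all $K_t$ vanish with probability at least

$$
(1-\epsilon LGe^{\Lambda\tau})^{bT}\ge\exp(-2L\tau Ge^{\Lambda\tau}).
$$

Without flips, (2) gives $|Z_t|\le Ge^{\Lambda\tau}$ and $Z_{t+1}=(I+\eta\hat A_t)Z_t+O(\eta\epsilon)$. Therefore $|Z_T-\Delta^{\rm opt}_T|\le C\epsilon$, uniformly over deletions. A Taylor expansion of $f$ finishes the proof. ∎

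### B.2 Law of RL-LOO: Proofs of Theorem 3.2 and Corollary 3.3

**Moment bounds.** A binomial or Poisson variable with mean $u$ has $j$th moment at most $C_j(u+u^j)$. Since $\eta\le1$, binomial expansion gives $\mathbb E_t(1+R_{t+1})^4\le(1+C\eta)(1+R_t)^4$. The same holds for $1+|Y_t|$.

The noise in $\theta_t$ is a martingale with at most $bT$ increments, each bounded by $2G\epsilon$, and $bT\epsilon^2\le\tau\epsilon$. Azuma's inequality and the discrete Gronwall inequality then give the second bound in

$$
\|Z_t\|_{L^4}+\|Y_t\|_{L^4}\le C,\qquad \|\theta_t-\bar\theta_t\|_{L^4}\le C\sqrt\epsilon. \tag{5}
$$

Set $r_t=|\theta_t-\bar\theta_t||Z_t|+\epsilon|Z_t|^2$. By (5), $\|r_t\|_{L^2}\le C\sqrt\epsilon$. By Taylor's theorem,

$$
|\mathrm{LOO}-w^\top Z_T|\le Cr_T. \tag{6}
$$

**Proof of (a).** Let $N_{t,e}$ count the flips of type $e$ in round $t$. Given the past, these counts arise from $b$ independent trials with probabilities $q_e$ satisfying

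$$
bq_e=\eta(n_e(\bar\theta_t)^\top Z_t)_++O(\eta r_t),\qquad q:=\sum_eq_e\le L\epsilon|Z_t|.
$$

The quantile coupling of Bernoulli$(q)$ and Poisson$(q)$ has expected absolute difference $2(e^{-q}-1+q)\le q^2$. Apply it to each trial, assigning types from a common independent sequence with law $(q_e/q)_e$. This produces independent Poisson counts with means $bq_e$, at expected $\ell^1$ cost at most $bq^2\le C\eta r_t$.

Two Poisson variables can be coupled at expected cost equal to the difference of their means. We can therefore construct the counts of (1) round by round so that

$$
\mathbb E_t\sum_e|N_{t,e}-\nu_{t,e}|\le C\eta\,(r_t+|Z_t-Y_t|). \tag{7}
$$

With $D_t=Z_t-Y_t$, equations (1) and (2) give

$$
\begin{aligned}
D_{t+1}-D_t={}&\eta A(\bar\theta_t)D_t+\eta(\hat A_t-A(\theta_t))Z_t+O(\eta r_t)\\
&+\sum_e(N_{t,e}-\nu_{t,e})v_e(\bar\theta_t)+\sum_eN_{t,e}\big(v_e(\tilde\theta_t)-v_e(\bar\theta_t)\big).
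\end{aligned}
$$

The second term is a martingale difference with second moment at most $C\eta^2/b=C\eta\epsilon$, so its partial sums have $L^2$ norm at most $C\sqrt\epsilon$. The last term has conditional expected norm at most $C\eta r_t$. Using (7),

$$
\mathbb E|D_t|\le C\sqrt\epsilon+C\eta\sum_{k<s<t}\mathbb E|D_s|.
$$

Gronwall's inequality gives $\mathbb E|D_t|\le C\sqrt\epsilon$, and (6) gives the first claim. Summing (7) shows that the two arrays of counts differ with probability at most $C\sqrt\epsilon$, which gives the second.

**Proof of (b).** By (4), $\mathbb EY_{t+1}=(I+\eta H(\bar\theta_t))\mathbb EY_t$. The vectors $\Delta_t^{\rm full}$ are uniformly bounded. They satisfy the same recursion with two extra terms:

$$
\eta(\hat A_t+\hat B_t-H(\theta_t))\Delta^{\rm full}_t\qquad\text{and}\qquad \eta(H(\theta_t)-H(\bar\theta_t))\Delta^{\rm full}_t .
$$

The first is a martingale difference with second moment at most $C\eta\epsilon$. The second has $L^2$ norm at most $C\eta\sqrt\epsilon$. Gronwall's inequality gives $\|\Delta^{\rm full}_T-\mathbb EY_T\|_{L^2}\le C\sqrt\epsilon$, and (5) lets us replace $\nabla f(\theta_T)$ by $w$. The argument for $\Delta^{\rm opt}_T$ and $y_T$ is the same with the $B$ terms omitted.

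**Proof of (c).** Let $\xi_t=Z_{t+1}-\mathbb E_tZ_{t+1}$. By (3),

$$
Z_{t+1}=(I+\eta H(\bar\theta_t))Z_t+\xi_t+O(\eta r_t).
$$

Hence $Z_T=\mathbb EY_T+\sum_t\Psi_t\xi_t$ up to an $L^2$ error $C\sqrt\epsilon$, for bounded deterministic matrices $\Psi_t$.

Let $\mathcal L_t$ be the log before round $t$. Episodes after round $t$ are functions of $\mathcal L_{t+1}$ and of seeds independent of $\mathcal F_{t+1}$. Thus $\mathbb E[\xi_t\mid\mathcal L]=\mathbb E[\xi_t\mid\mathcal L_{t+1}]$, and these are martingale differences for $(\mathcal L_t)$. Define

$$
\psi_t(x)=\mathbb E_t\big[g(\tilde\theta_t,\tilde x_{t,1})-g(\theta_t,x)\,\big|\,x_{t,1}=x\big].
$$

By (A2), $|\psi_t(x)|\le(\Lambda+2GL/P_{\theta_t}(x))\,\epsilon|Z_t|\le C\epsilon|Z_t|$. Moreover,

$$
\mathbb E[\xi_t\mid\mathcal F_t\vee\mathcal L_{t+1}]=\sum_i\big(\psi_t(x_{t,i})-\mathbb E_t\psi_t(x_{t,i})\big).
$$

The summands are conditionally independent, so the second moment is at most $Cb\epsilon^2=C\eta\epsilon$. By Jensen's inequality, the same bound holds for $\mathbb E[\xi_t\mid\mathcal L]$. Orthogonality now gives $\|\mathbb E[Z_T\mid\mathcal L]-\mathbb EY_T\|_{L^2}\le C\sqrt\epsilon$. Combine this with (6) and (b). ∎

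**Proof of Corollary 3.3.** The infimum is attained by $\mathbb E[\mathrm{LOO}\mid\mathcal L]$. By (b), (c) and Pythagoras, both $\mathrm{IF}^{\rm full}$ and the constant $W^{\rm full}$ have excess risk $O(\epsilon)$.

Apply $|u^2-v^2|\le|u-v|^{1/2}(|u|+|v|)^{3/2}$ to $u=\mathrm{LOO}-W^{\rm full}$ and $v=W-W^{\rm full}$. Cauchy–Schwarz, (a) and (5) give $\mathbb Eu^2=\operatorname{Var}W+O(\epsilon^{1/4})$.

Since $W-W^{\rm opt}$ vanishes on an event of probability $e^{-\kappa}$, Cauchy–Schwarz gives $\Gamma^2\le(1-e^{-\kappa})(\operatorname{Var}W+\Gamma^2)$. This rearranges to the variance bound.

Finally, $|W-W^{\rm full}|-|W-W^{\rm opt}|$ equals $|\Gamma|$ on that event and is at least $-|\Gamma|$ elsewhere. Take expectations and apply (a) and (b). ∎

### B.3 Phase Diagram: Proof of Theorem 3.4

Constants may now depend on $b$ and the schedule. Set $Q=A(\theta^*)+cI$ and $K=H(\theta^*)+cI$. Let $N_t$ count the flips in round $t$, and define

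$$
V_t=Z_{t+1}-Z_t,\qquad S_t=\sum_{k<s<t}\eta_s|Z_s|,\qquad 
\rho_t=|\theta_t-\theta^*|+|\tilde\theta_t-\theta^*|+\eta_t+|c_t-c| .
$$

On $\mathcal E$ we have $\rho_t\to0$. Also $\chi_t=\tau_t^{-1}\log|Z_t|-c+o(1)$.

Dividing (2) by $\epsilon_{t+1}$ gives $V_t=\eta_tM_tZ_t+J_t$. Here $I+\eta_tM_t=(1+c_t\eta_t)(I+\eta_t\check A_t)$, the matrices $M_t$ are bounded, and the flip term satisfies $|J_t|\le CN_t$. Using (3), (A2) and the boundedness of $\eta_t|Z_t|=b|\delta_t|$, we obtain

$$
\begin{gathered}
\mathbb E_tM_t=Q+O(\rho_t),\qquad \mathbb E_tV_t=\eta_t(K+O(\rho_t))Z_t,\\
\mathbb E_tN_t\le L\eta_t|Z_t|,\qquad |V_t|\le C,\qquad \mathbb E_t|V_t|^2\le C\eta_t|Z_t| .
\end{gathered} \tag{8}
$$

We use two standard facts.

*Martingale law of large numbers.* A square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere (Williams, 1991, §§12.13–12.14). Thus, if $\xi_t$ is bounded and $\mathcal F_{t+1}$-measurable with conditional variance at most $Cw_t$, then almost surely

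$$
\sum_{s<t}(\xi_s-\mathbb E_s\xi_s)=O(1)+o\Big(\sum_{s<t}w_s\Big). \tag{9}
$$

*Adapted norms.* Suppose the eigenvalues of a real matrix $M$ have real parts in an open interval $(u,v)$. Rescaling its real Jordan form gives an inner product with $u\|y\|^2\le\langle y,My\rangle\le v\|y\|^2$. We choose such a norm separately in each step.

**Step 0: Counting flips.** By (9), $F_t=(1+o(1))\sum_{s<t}\mathbb E_sN_s+O(1)$. Under (A3.1), the vectors $\nabla P_{\theta^*}(x)$ span $\mathbb R^d$. So for some $\ell>0$ and all small $\rho_t$,

$$
\mathbb E_tN_t\ge b\,\mathrm{TV}(P_{\theta_t},P_{\tilde\theta_t})\ge\ell\eta_t|Z_t|. \tag{10}
$$

On $\mathcal E$, therefore, $F_t$ and $S_t$ diverge together, and when they diverge they have the same order. In particular, the three fates are mutually exclusive.

Under extinction, $S_\infty<\infty$ and hence $\sum_t|V_t|<\infty$. So $Z_t$ converges, and its limit is $0$ because $\sum_t\eta_t=\infty$.

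**Step 1: The exponents.** Put $e_t=Z_t/\|Z_t\|$, with $e_t=0$ if $Z_t=0$. After the last flip,

$$
\log\|Z_{t+1}\|-\log\|Z_t\|=\eta_t\langle e_t,M_te_t\rangle+O(\eta_t^2).
$$

Apply (9) with $\xi_t=\eta_t\langle e_t,M_te_t\rangle$ and $w_t=\eta_t$. Under extinction this gives

$$
\log\|Z_t\|=\sum_{k<s<t}\eta_s\langle e_s,Qe_s\rangle+o(\tau_t).
$$

Taking norms adapted to $Q$, with intervals shrinking to $[a_-+c,a_++c]$, proves the extinction exponent. The same argument applies to the recursions for $\Delta^{\rm opt}_t$ and $\Delta^{\rm full}_t$.

For explosion, let $\xi_t$ be the increment of $\log\|Z_t\|$ multiplied by $\mathbf 1\{\|Z_t\|\ge R\}$, for a large constant $R$. When $\|Z_t\|\ge R$, Taylor's theorem and (8) give

$$
\mathbb E_t\xi_t=\eta_t\big(\langle e_t,Ke_t\rangle+O(\rho_t+1/|Z_t|)\big),\qquad \mathbb E_t\xi_t^2\le C\eta_t .
$$

Apply (9) with norms adapted to $K$.

Under persistence, $|Z_t|\le|Z_{k+1}|+C(S_t+F_t)=O(\tau_t)$, so $\limsup\chi_t\le-c$. Strict inequality would give $|Z_t|=O(e^{-\gamma\tau_t})$ for some $\gamma>0$. Then $S_\infty<\infty$, contradicting Step 0.

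**Step 2: If $h_+<-c$, then $S_t=O(\tau_t)$.** Choose a norm with $\langle y,Ky\rangle\le-2\gamma\|y\|^2$ for some $\gamma>0$. Let $\varphi(y)=\sqrt{1+\|y\|^2}$. Concavity of the square root gives

$$
\varphi(y+v)-\varphi(y)\le\frac{2\langle y,v\rangle+\|v\|^2}{2\varphi(y)}. \tag{11}
$$

We also have $\|y\|^2/\varphi(y)\ge\|y\|-1$. By (8), the increment of $\varphi(Z_t)$ therefore has conditional mean at most $-\gamma\eta_t\|Z_t\|+C\eta_t$ when $\rho_t$ is small. Its conditional variance is at most $C\eta_t|Z_t|$. So (9) yields, for some $\gamma'>0$,

$$
0\le\varphi(Z_t)\le-(\gamma'-o(1))S_t+C\tau_t+O(1).
$$

Thus $S_t=O(\tau_t)$, and in particular $\liminf|Z_t|<\infty$.

**Step 3: If $a_+<-c$, then $\liminf|Z_t|<\infty$ implies extinction.** Choose a norm with $\langle y,Qy\rangle\le-2\gamma\|y\|^2$, and set $D_t=\|(I+\eta_tM_t)Z_t\|-\|Z_t\|$. Then

$$
|D_t|\le C\eta_t\|Z_t\|,\qquad \mathbb E_tD_t\le(-2\gamma+O(\rho_t))\eta_t\|Z_t\|,\qquad \mathbb P_t(N_t>0)\le L\eta_t|Z_t|=O(\rho_t).
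$$

Hence there is $r>0$ such that $\rho_t\le r$ implies $\mathbb E_t[D_t\mathbf 1_{N_t=0}]\le-\gamma\eta_t\|Z_t\|$. Choose $\beta$ with $\beta\gamma\|y\|\ge L|y|$ for all $y$. When $\rho_t\le r$,

$$
\mathbb E_t[\mathbf 1_{N_t=0}\,e^{-\beta D_t}]\ge1-\mathbb P_t(N_t>0)-\beta\,\mathbb E_t[D_t\mathbf 1_{N_t=0}]\ge1 .
$$

It follows that $\mathbf 1\{N_t=\dots=N_{u-1}=0\}\,e^{-\beta\|Z_u\|}$, for $u\ge t$ and stopped when $\rho_u$ first exceeds $r$, is a submartingale with values in $[0,1]$. Letting $u\to\infty$ gives

$$
\mathbb P_t\Big(F_\infty<\infty\ \text{ or }\ \sup_{u\ge t}\rho_u>r\Big)\ge e^{-\beta\|Z_t\|}. \tag{12}
$$

Let $\Omega_n=\{F_\infty<\infty\}\cup\{\sup_{u\ge n}\rho_u>r\}$. Then $\mathbb P_t(\Omega_n)\ge e^{-\beta\|Z_t\|}$ for all $t\ge n$. By Lévy's zero–one law, $\mathbb P_t(\Omega_n)\to\mathbf 1_{\Omega_n}$. So almost surely, $\liminf|Z_t|<\infty$ implies $\Omega_n$ for every $n$. On $\mathcal E$ this forces $F_\infty<\infty$.

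Steps 2 and 3 prove the first row of the table without using (A3).

**Step 4: If $a_+>-c$, extinction has probability zero on $\mathcal E$.** If $a_->-c$, then under extinction Step 1 gives $|Z_t|\to\infty$, contradicting Step 0.

Otherwise (A3.2) applies. The martingale series $\sum_s\eta_s(\hat A_s-A(\theta_s))$ converges almost surely. Fix seeds for which it converges and $\theta_t\to\theta^*$. Let $\Sigma_t\to0$ be its tail over $s\ge t$.

Define $\mathcal W_n$ as the closed set of starting points at time $n$ whose replay on the original episodes stays in $\Theta$ and within $\eta_t$ of $\theta_t$ for all $t\ge n$. By Step 0, extinction on $\mathcal E$ implies $\tilde\theta_n\in\mathcal W_n$ for all large $n$. We show that $\mathcal W_n$ is Lebesgue-null for large $n$.

Take two replays from $\mathcal W_n$, and let $u_t$ be their difference divided by $\eta_t$. Then $|u_t|\le2$ and

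$$
u_{t+1}=\big(I+\eta_tQ+\Sigma_t-\Sigma_{t+1}+o(\eta_t)\big)u_t,
$$

uniformly over $n$ and over pairs. Since $\Sigma_t-\Sigma_{t+1}=O(\eta_t)$, the substitution $\hat u_t=(I+\Sigma_t)u_t$ gives $\hat u_{t+1}=(I+\eta_tQ+o(\eta_t))\hat u_t$.

Split $\mathbb R^d=E^+\oplus E^-$ according to whether the eigenvalues of $Q$ have positive or nonpositive real part. Choose an inner product making this splitting orthogonal, with $\langle y,Qy\rangle\ge3\gamma\|y\|^2$ on $E^+$ and $\langle y,Qy\rangle\le\gamma\|y\|^2$ on $E^-$. Let $\sigma(y)=\|y^+\|^2-\|y^-\|^2$. For large $t$,

$$
\sigma(\hat u_{t+1})\ge\sigma(\hat u_t)+\eta_t\big(4\gamma\sigma(\hat u_t)+(2\gamma-o(1))\|\hat u_t\|^2\big)\ge(1+4\gamma\eta_t)\,\sigma(\hat u_t).
$$

Because $\hat u_t$ is bounded, we must have $\sigma(\hat u_n)\le0$ when $n$ is large. So every line parallel to a fixed nonzero vector of $(I+\Sigma_n)^{-1}E^+$ meets $\mathcal W_n$ at most once. By Fubini's theorem, $\mathcal W_n$ is null.

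The point $\tilde\theta_n$ is the image of $\tilde\theta_{k+1}$ under one of finitely many maps, one for each sequence of episodes. Each has a Lipschitz inverse because $\eta_t\Lambda<1$. Given the seeds, $\tilde\theta_{k+1}$ has a density. Hence $\tilde\theta_n\in\mathcal W_n$ has conditional probability zero.

Steps 0, 2 and 4 prove the lower-left cell.

**Step 5: If $h_+>-c$, then $F_\infty=\infty$ implies explosion.** It suffices to find a Lipschitz function $U$ and $\gamma'>0$ such that, for small $\rho_t$,

$$
\mathbb E_tU(Z_{t+1})-U(Z_t)\ge\gamma'\eta_t|Z_t|. \tag{13}
$$

Indeed, (8) and (9) then give $U(Z_t)\ge(\gamma'-o(1))S_t-O(1)$, which tends to infinity by Step 0.

If $h_->-c$, take $U$ to be a norm adapted to $K$. Convexity and (8) give (13).

Otherwise (A3.3) applies. Let $\Pi'=I-\Pi$. Choose an inner product making the ranges of $\Pi$ and $\Pi'$ orthogonal, with $\langle y,Ky\rangle\ge\gamma\|y\|^2$ on the first and $\langle y,Ky\rangle\le-\gamma\|y\|^2$ on the second. For a small $\lambda>0$, take

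$$
U(y)=\varphi(\Pi y)-\lambda\varphi(\Pi'y).
$$

Write $u=\|\Pi Z_t\|$ and $s=\|\Pi'Z_t\|$. For small $\rho_t$, exactly one flip occurs with probability at least $\frac12\mathbb E_tN_t$. On that event $\|\Pi V_t\|$ is bounded below, since the vectors $\Pi g(\theta^*,x)$ are distinct. By (10), $\mathbb E_t\|\Pi V_t\|^2$ is at least a positive multiple of $\eta_t(u+s)$.

The function $\varphi$ is convex, and strongly convex on bounded sets. Use this for the first term of $U$, and (11) for the second. For some $\gamma_1>0$ independent of $\lambda$, the left side of (13) divided by $\eta_t$ is at least

$$
\frac{\gamma u^2}{\sqrt{1+u^2}}+\gamma_1(u+s)\mathbf 1_{u\le1}+\lambda\,\frac{\gamma s^2-C(u+s)}{\sqrt{1+s^2}}-O(\rho_t)(u+s).
$$

- If $u\le1$, the first three terms sum to at least $(\gamma_1-\lambda C)(u+s)$.
- If $u>1$, then $s^2/\sqrt{1+s^2}\ge s-u$ and $(u+s)/\sqrt{1+s^2}\le2u$. So they sum to at least $(\gamma/2-\lambda\gamma-2\lambda C)u+\lambda\gamma s$.

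Taking first $\lambda$ and then $\rho_t$ small proves (13). Together with Step 4, this gives the lower-right cell. ∎

### B.4 Policy Gradient: Proofs of Corollaries 4.1 and 4.2

In both settings, $g+\mu\theta$ is bounded and $\eta_t\mu<1$. Both runs therefore stay in a fixed ball.

**Corollary 4.1.** For a log-linear policy, $\nabla^2\log\pi_\theta(a\mid s)$ does not depend on $a$. Given $s_j$, both $R-V_\theta(s_j)$ and $\nabla\log\pi_\theta(a_j\mid s_j)$ have mean zero. The two terms obtained by differentiating the $j$th summand of $g$ therefore have mean zero, and $A=-\mu I$.

The policy-gradient identity gives $m=\nabla J-\mu\theta$, so $h_+<0$. Since $c=0$, the upper-left cell of Theorem 3.4 applies with $a_-=a_+=-\mu$. ∎

**Corollary 4.2.** The function $m$ is positive on $(-\infty,0]$ and strictly decreasing to $-\infty$ on $[0,\infty)$. So $(\theta-\theta^*)m(\theta)<0$ for $\theta\ne\theta^*$. Hence

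$$
(\theta_t-\theta^*)^2+G^2\sum_{s\ge t}\eta_s^2 \tag{14}
$$

is a nonnegative supermartingale, with conditional decrease at least $2\eta_t|(\theta_t-\theta^*)m(\theta_t)|$. It converges and its decreases are summable, which forces $\theta_t\to\theta^*$. The same holds for $\tilde\theta_t$ from round $k+1$ on.

For fixed finite sequences of episodes in the two runs, $\delta_t$ is a real-analytic function of $\theta_0$. As $\theta_0\to\infty$,

$$
\delta_t/\theta_0\to\epsilon_k\mu\prod_{s<t,\ s\ne k}(1-\eta_s\mu)>0 .
$$

Each of these countably many functions therefore has at most countably many zeros. Outside their union, $\mathbb P(\mathcal E)=1$.

Differentiation gives $A(\theta^*)=-\alpha_{\rm opt}/\bar\eta$ and $H(\theta^*)=-\alpha_{\rm full}/\bar\eta$. The Fisher information is $p(1-p)>0$. Since $c=1/\bar\eta$ and $\tau_t\sim\bar\eta\log t$, Theorem 3.4 gives the table.

It remains to show that both outcomes occur in the upper-right cell. There, (13) holds with $U(y)=|y|$. By (8) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, there are small $\beta',r>0$ such that $e^{-\beta'|Z_t|}$ is a supermartingale while $\rho_t\le r$. Under extinction it tends to $1$. Optional stopping and (12) give

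$$
\mathbb Ee^{-\beta|Z_{k+1}|}-\pi_k\ \le\ \mathbb P(\text{extinction})\ \le\ \mathbb Ee^{-\beta'|Z_{k+1}|}+\pi_k,
\qquad \pi_k=\mathbb P\Big(\sup_{t>k}\rho_t>r\Big),
$$

where $\beta,\beta',r$ do not depend on $k$. The maximal inequality for (14), applied to each run, gives $\pi_k\to0$.

The values $g(\theta^*,0)$ and $g(\theta^*,1)$ have mean zero under $P_{\theta^*}$, and they differ because $B(\theta^*)\ne0$ in this cell. Both are therefore nonzero. It follows that $|Z_{k+1}|=(\eta_k/\eta_{k+1})|g(\theta_k,x_{k,i})|$ is bounded above, and is bounded away from zero with probability tending to one. For large $k$, the extinction probability lies strictly between $0$ and $1$. ∎
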